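# A Short Proof of Besov Adaptivity for SURE-Tuned Block SCAD Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park (2010) studied a wavelet estimator that applies the SCAD rule to blocks of coefficients and is tuned by Stein's unbiased risk estimate (SURE). We give a short, self-contained proof that it attains the optimal rate over Besov bodies. The same proof shows that it asymptotically matches the best fixed block SCAD rule whose thresholds obey the same lower limit as its own. The main step is to sort the blocks by energy, which turns a supremum over thresholds into the maximum of a random walk. We also give counterexamples to three statements in the original paper.

**Keywords and Phrases:** Besov body; Block thresholding; Maximal inequality; Oracle inequality; Unbiased risk estimation.

## 1 Introduction

A wavelet thresholding rule can adapt to unknown smoothness if it is tuned separately at each resolution level. Donoho and Johnstone (1995) chose the threshold by minimizing SURE. Cai and Zhou (2009) chose both the threshold $\lambda$ and the block size $L$ of a James–Stein rule in this way. Park (2010) replaced that rule by one based on the smoothly clipped absolute deviation (SCAD) penalty of Antoniadis and Fan (2001) and Fan and Li (2001). His main results compare the maximum risk of the estimator over a Besov body with the best block SCAD risk and with the minimax risk.

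The proofs of Cai and Zhou and of Park control two random processes, loss minus risk and SURE minus risk. They discretize $\lambda$, bound derivatives of the risk, and count observations between grid points. Both refer to a technical report for the longer steps.

We work with a single process, loss minus SURE. It depends on $\lambda$ only through monotone functions of the block energies, so one maximal inequality handles all thresholds at once. The remainder per coordinate improves from $d^{\eta-1/4}$ to $d^{\eta-1/2}$, and Park's two smoothness conditions are replaced by one weaker condition.

The ingredients are classical. Direct comparison of loss with SURE is standard; see Bellec and Zhang (2021) for finite families and Barnhard (2026) for smooth ones. Li (1986) and Xie, Kou and Brown (2012) reduce monotone weights to partial sums for linear rules, where the ordering is deterministic. Our ordering is random, so we symmetrize first, as in the usual proof of the Glivenko–Cantelli theorem (Pollard, 1984). The treatment of very sparse levels follows Donoho and Johnstone (1994, 1995).

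Our Theorem 3 contains Park's rate optimality result, his Theorem 3(iii), in full. Our Theorem 2 is his Theorem 2 under weaker hypotheses, with one shortfall. His estimator searches over $\lambda\ge(L-2)_+$, his benchmark is written with $\lambda\ge0$, and his equation (9) identifies the two ranges. We prove the theorem when either range is used in both places. **We do not prove the mixed form as printed.** The original argument does not prove it either, because his equation (9) is false. We also show that his Theorems 1(i) and 3(i) are false. The constant 1.25 in his Theorem 3(ii) is not treated here.

Section 2 fixes the model, and Section 3 defines the estimator and states the results. Section 4 states the counterexamples, on which the positive results do not depend. Section 5 contains the proofs.

## 2 Background

We observe
$$Y_i=f(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n=2^J,\tag{1}$$
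with independent standard normal errors. The noise level is known, and we take $\sigma=1$. We use a periodized orthonormal wavelet basis with coarsest level $j_0$, generated by compactly supported $C^1$ functions $\phi,\psi$ with $\sum_k\phi(t-k)=1$.

Write $\theta_j\in\mathbb R^{2^j}$ for the wavelet coefficients at level $j$. The Besov body is
$$\Theta=B^s_{p,q}(M)=\Big\{\theta:\ \big\|\big(2^{j(s+1/2-1/p)}\|\theta_j\|_p\big)_{j\ge j_0}\big\|_{\ell_q}\le M\Big\}.$$
Let $\mathcal F$ consist of the functions whose wavelet coefficients lie in $\Theta$ and whose scaling coefficients at level $j_0$ are bounded by $M$. Let $R^*$ be the minimax squared error over $\Theta$ in the sequence model
$$y_{j,k}=\theta_{j,k}+n^{-1/2}z_{j,k},\qquad z_{j,k}\ \text{independent }N(0,1).\tag{2}$$
The discrete wavelet transform of $n^{-1/2}Y$ has the form (2) for $j<J$, with $\theta$ replaced by the coefficients $\tilde\theta$ of $\tilde f=n^{-1/2}\sum_kf(k/n)\phi_{J,k}$.

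## 3 The estimator and its asymptotic properties

### 3.1 SURE-Block-SCAD estimator

Consider one level, $x=\theta+z$ with $z\sim N(0,I_d)$. Divide the coordinates into consecutive blocks $x_b$ of length $L$, the last of which may be shorter. Write $L_b$ for the length of block $b$ and $S_b=\|x_b\|^2$ for its energy. With $a=3.7$ and $\beta=1/(a-2)<0.6$, put
$$m_\lambda(S)=\min\{S,\ \lambda,\ \beta(a\lambda-S)_+\},\qquad h_\lambda(S)=m_\lambda(S)/S .$$
Park's rule is $\hat\theta(\lambda,L)=x-g(x)$, where $g(x)_b=h_\lambda(S_b)x_b$.

The function $h_\lambda$ is nonincreasing with values in $[0,1]$, and $\|g(x)_b\|^2\le\lambda$. Almost everywhere,
$$m_\lambda'(S)=I(S\le\lambda)+\beta I(S\le2\lambda)-\beta I(S\le a\lambda).\tag{3}$$
On block $b$, the Jacobian of $g$ has the radial eigenvalue $2m_\lambda'-h_\lambda$ and $L_b-1$ eigenvalues $h_\lambda$. Hence $g$ is 2-Lipschitz, and Stein's (1981) identity $E\langle z,g\rangle=E\operatorname{div}g$ applies. The risk $R(\lambda,L;\theta)=E\|\hat\theta(\lambda,L)-\theta\|^2$ is therefore the mean of
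$$U(\lambda,L)=d+\|g\|^2-2\operatorname{div}g=d-\sum_bF_\lambda(S_b),$$
where, with $k=L_b-2$,
$$F_\lambda(S)=\frac{k^2-(k-m_\lambda(S))^2}{S}+4m_\lambda'(S).\tag{4}$$

Fix a lower limit for the thresholds, either $\ell(L)=(L-2)_+$, as in Park's estimator, or $\ell(L)=0$. Put $\lambda_F=2L\log d$ and
$$\Lambda_d=\{(\lambda,L):\ 1\le L\le\sqrt d,\ \ \ell(L)\le\lambda\le\lambda_F\}.$$
Let $(\lambda^*,L^*)$ minimize $U$ over $\Lambda_d$. Any measurable choice within 1 of the infimum will do. With $t_d=\sqrt d\,(\log_2d)^{3/2}$, the estimator is
$$\hat\theta^*=\begin{cases}\hat\theta(\lambda^*,L^*)&\text{if }\|x\|^2>d+t_d,\\ \hat\theta(2\log d,1)&\text{otherwise.}\end{cases}$$
The second branch is the rule whose risk Park calls $R_F$; his display (7) misprints its breakpoints.

In models (1) and (2), we apply $\hat\theta^*$ at each level $j<J$ after rescaling to unit noise, and estimate the higher levels by zero. Keeping the empirical scaling coefficients then gives the function estimate $\hat f^*$.

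### 3.2 Asymptotic properties

Let $\Omega(\theta)=\inf_{\Lambda_d}R(\lambda,L;\theta)$ be the best risk in the search set.

**Theorem 1.** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all $d$ and all $\theta\in\mathbb R^d$,*
$$E\|\hat\theta^*-\theta\|^2\le\Omega(\theta)+C_\eta d^{\eta}\min\{\sqrt d,\ 1+\|\theta\|^2\}.$$

The benchmark for the main theorem is the minimax block SCAD risk in model (2),
$$R_T^*=\inf_{\lambda_j\ge\ell(L_j),\ 1\le L_j\le2^{j/2}}\ \sup_{\theta\in\Theta}\ \sum_{j\ge j_0}E\|\hat\theta_j(\lambda_j,L_j)-\theta_j\|^2,$$
where $\hat\theta_j=0$ for $j\ge J$. Its thresholds have no upper limit.

**Theorem 2.** *Let $1\le p,q\le\infty$, $0<M<\infty$ and $s>0$, and suppose that*
$$\frac{2s^2}{1+2s}>\frac1p.\tag{5}$$
*Then, for either choice of $\ell$,*
$$\sup_{f\in\mathcal F}E\|\hat f^*-f\|_2^2\le R_T^*\,(1+o(1)).$$
*The same bound holds for $\sup_\Theta E\|\hat\theta^*-\theta\|^2$ in model (2).*

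**Theorem 3.** *Under the same assumptions, both maximum risks are at most $G\,R^*(1+o(1))$, and $R^*\asymp n^{-2s/(1+2s)}$. The constant $G$ depends only on $s$, and is absolute for $s\ge1/4$.*

Park assumes both $(2s^2-1/6)/(1+2s)>1/p$ and $s>4(1/p-1/2)_++1/2$. These imply (5) and $s\ge1/4$. Thus his factor $G(p\wedge q)$ can be taken to be an absolute constant.

## 4 Counterexamples

Unlike the James–Stein rule, SCAD stops shrinking once $S_b>a\lambda$. For this reason some results of Cai and Zhou do not carry over. In the infima below, $L$ ranges over $1\le L\le\sqrt d$.

**Proposition 1.** *There is $c>0$ such that (i) and (ii) hold for all large $d=4^j$.*

*(i) Some $\theta$ with $\|\theta\|^2>3t_d$ satisfies*
$$E\|\hat\theta^*-\theta\|^2\ge\inf_{\lambda\ge(L-2)_+}R(\lambda,L;\theta)+cd/\log d.$$

*(ii) Some $\theta$ satisfies*
$$\inf_{\lambda\ge0}R(\lambda,L;\theta)\le\inf_{\lambda\ge(L-2)_+}R(\lambda,L;\theta)-cd.$$

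*(iii) In model (2) with $p=q=2$ and any $s,M>0$,*
$$\liminf_{n\to\infty}\ \sup_\Theta E\|\hat\theta^*-\theta\|^2/R^*>1.$$

Part (i) contradicts Park's Theorem 1(i), and explains why our Theorem 1 compares only with the search set. Part (ii) contradicts his equation (9). Part (iii) contradicts the sharp minimaxity claimed in his Theorem 3(i).

## 5 Proofs

The letters $C$ and $c$ denote positive constants whose values may change. Theorem 1 is trivial for $d=1$, so we assume $d\ge2$. Its proof uses two lemmas and a proposition.

**Lemma 1.** *Let $(S_b,w_b)$ be finitely many independent pairs of real random variables. Let $\mathcal H$ be a countable family of nonincreasing functions with values in $[0,1]$. For $r\ge2$,*
$$\Big\|\sup_{h\in\mathcal H}\Big|\sum_b\{w_bh(S_b)-Ew_bh(S_b)\}\Big|\Big\|_{L^r}\le C_r\Big(\sum_b\|w_b\|_{L^r}^2\Big)^{1/2}.$$

*Proof.* By symmetrization, the left side is at most twice the $L^r$ norm of $\sup_h|\sum_b\varepsilon_bw_bh(S_b)|$, where the $\varepsilon_b$ are independent random signs. Condition on the pairs and relabel them so that $S_1\le S_2\le\cdots$. Every vector $(h(S_b))_b$ is now a convex combination of vectors $(1,\dots,1,0,\dots,0)$. The supremum is thus at most $\max_i|\sum_{b\le i}\varepsilon_bw_b|$.

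By the inequalities of Doob and Khintchine, this maximum has conditional $L^r$ norm at most $C_r(\sum_bw_b^2)^{1/2}$. The triangle inequality in $L^{r/2}$ finishes the proof. $\square$

**Proposition 2.** *For every $\eta>0$,* $\ E\|\hat\theta(\lambda^*,L^*)-\theta\|^2\le\Omega(\theta)+C_\eta d^{1/2+\eta}$.

*Proof.* Put $W(\lambda,L)=\operatorname{div}g-\langle z,g\rangle$, which has mean zero. Expanding $\|z-g\|^2$ gives
$$\|\hat\theta(\lambda,L)-\theta\|^2=U(\lambda,L)+(\|z\|^2-d)+2W(\lambda,L).$$
Since $EU(\lambda^*,L^*)\le\Omega(\theta)+1$, it suffices to bound $E\sup_{\Lambda_d}|W|$.

Fix $L$. For $\lambda\le\lambda_F$,
$$W=\sum_b\{w_bh_\lambda(S_b)+2m_\lambda'(S_b)\},\qquad w_b=(L_b-2-\langle z_b,x_b\rangle)\,I(S_b\le a\lambda_F).$$
Write $\langle z_b,x_b\rangle=\|z_b\|^2+\|\theta_b\|\zeta_b$ with $\zeta_b$ standard normal. On the event $S_b\le a\lambda_F$ we have $\|\theta_b\|\le\sqrt{a\lambda_F}+\|z_b\|$. Hence
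$$|w_b|\le2+\big|\|z_b\|^2-L_b\big|+|\zeta_b|\big(\sqrt{a\lambda_F}+\|z_b\|\big),$$
and $\|w_b\|_{L^r}\le C_r\sqrt{L\log d}$ for every $\theta$.

By (3), $W-EW=W$ is a linear combination of four sums of the form in Lemma 1. It is right-continuous in $\lambda$, so countably many thresholds determine its supremum. There are at most $2d/L$ blocks, and therefore $\|\sup_\lambda|W|\|_{L^r}\le C_r\sqrt{d\log d}$. Summing $r$th moments over the at most $\sqrt d$ block sizes gives
$$E\sup_{\Lambda_d}|W|\le C_r\,d^{1/(2r)}\sqrt{d\log d}.$$
Now take $r$ large. $\square$

**Lemma 2.** *For $\lambda\ge0$ and $0<u\le2$,* $\ R(\lambda,1;\theta)\le C(1+\lambda)\big(\|\theta\|_u^u+de^{-\lambda/2}\big)$.

*Proof.* Consider one coordinate $x=\mu+z$. Its risk is at most $2+2\lambda$, which suffices if $|\mu|\ge1$.

By (4), its risk estimate equals $x^2-1$ when $x^2\le\lambda$ and is at most $x^2+6$ otherwise. So the risk is also at most $\mu^2+7P(x^2>\lambda)$. This probability is even in $\mu$, is at most $e^{-\lambda/2}$ at $\mu=0$, and has second derivative $E(z^2-1)I(x^2>\lambda)\le1$. It is therefore at most $e^{-\lambda/2}+\mu^2/2$, which suffices if $|\mu|<1$. $\square$

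**Proof of Theorem 1.** Write $v=\|\theta\|^2$ and $t=t_d$. If $v>t/3$, then $\sqrt d\le3\min\{\sqrt d,1+v\}$, so the first branch of $\hat\theta^*$ satisfies the claimed bound by Proposition 2. If $v<3t$, Lemma 2 bounds the risk of the second branch by
$$C(1+v)\log d\le C_\eta d^\eta\min\{\sqrt d,1+v\}.$$
For $t/3<v<3t$ we add the two bounds.

It remains to control the first branch when $v\le t/3$ and the second when $v\ge3t$. In either case that branch is selected only if $|\|x\|^2-d-v|\ge(t+v)/2$. This forces
$$\big|\|z\|^2-d\big|\ge t/4\qquad\text{or}\qquad|\langle\theta,z\rangle|\ge(t+v)/8\ge\sqrt{tv}/4 .$$
By the standard $\chi^2$ and normal tail bounds, the probability is at most $4\exp\{-c\min(t^2/d,t)\}$, which decays faster than any power of $d$. Both branches satisfy
$$\|\hat\theta-\theta\|^2\le2\|z\|^2+2\|g\|^2\le2\|z\|^2+8d\log d.\tag{6}$$
By the Cauchy–Schwarz inequality, this event contributes $O(1)$ to the risk. $\square$

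Two more lemmas are needed for Theorems 2 and 3. The first deals with thresholds above the search range, and the second with sampling error.

**Lemma 3.** *If $L\le\sqrt d$ and $\lambda>\lambda_F$, then*
$$R(\lambda_F,L;\theta)\le R(\lambda,L;\theta)+C(d+\|\theta\|_1)/\sqrt{\log d}.$$

*Proof.* Since $0\le m_{\lambda_F}\le m_\lambda$, convexity gives $(k-m_{\lambda_F})^2\le k^2+(k-m_\lambda)^2$. The two rules agree for $S\le\lambda_F$, so (4) yields
$$F_\lambda(S)-F_{\lambda_F}(S)\le(L^2/\lambda_F+7)\,I(S>\lambda_F).$$
The terms $L^2/\lambda_F$ sum to at most $d/\log d$. A block with $S_b>\lambda_F$ contains a coordinate with $|x_i|>\sqrt{2\log d}$. By Markov's inequality, the expected number of such blocks is at most $(d+\|\theta\|_1)/\sqrt{2\log d}$. $\square$

**Lemma 4.** *If $0<\alpha<\min(1,s-1/p)$, then $\sup_{\mathcal F}\|\tilde f-f\|_\infty\le Cn^{-\alpha}$.*

*Proof.* We have $|\theta_{j,k}|\le M2^{-j(s+1/2-1/p)}$. The level-$j$ part $f_j$ of $f$ thus satisfies
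$$|f_j(t)-f_j(t')|\le C2^{-j(s-1/p)}\min\{1,2^j|t-t'|\}\le C2^{-j(s-1/p-\alpha)}|t-t'|^\alpha .$$
The coarse part is uniformly Lipschitz, so $f$ is uniformly Hölder of order $\alpha$. Now use
$$\tilde f(t)-f(t)=\sum_{k\in\mathbb Z}\{f(k/n)-f(t)\}\phi(nt-k)$$
and the compact support of $\phi$. $\square$

**Proof of Theorems 2 and 3.** Multiply all coefficients by $\sqrt n$, so that the noise level is 1. Write $d=2^j$, $D=(M^2n)^{1/(1+2s)}$ and $\bar p=\min(p,2)$. All bounds below are uniform over $\Theta$. By the power mean inequality,
$$\|\theta_j\|_u^u\le d\,(D/d)^{u(s+1/2)}\qquad(0<u\le\bar p).\tag{7}$$
Condition (5) is equivalent to $s-1/p>s/(1+2s)$. In particular $s>1/p$.

*Step 1: the order of the risks.* Take the level with $D/2<d\le D$. All sign vectors supported on this level belong to $\Theta$, and the uniform prior on them has Bayes risk equal to a positive absolute constant times $d$. Thus
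$$nR_T^*\ge nR^*\ge cD.\tag{8}$$

Let $\delta=\min(1/2,2s)$, so that $\bar p(s+1/2)\ge1+\delta$. The choice $(\lambda,L)=(0,1)$ has risk $d$. For $d\ge D$, use Lemma 2 with $u=\bar p$ and $e^{-\lambda/2}=\max\{(D/d)^{1+\delta},1/d\}$. This gives
$$\Omega(\theta_j)\le\begin{cases}d,&d<D,\\ C_\delta D(D/d)^{\delta/2}+C\log n,&D\le d<n.\end{cases}\tag{9}$$
Consequently $\sum_{j<J}\Omega(\theta_j)\le C_\delta D+O(\log^2n)$.

*Step 2: summing the oracle inequality.* Choose $\alpha>s/(1+2s)$ in Lemma 4. Then
$$\|\tilde\theta-\theta\|^2\le n\|\tilde f-f\|_2^2\le Cn^{1-2\alpha}=o(D).\tag{10}$$
By (7), $\|\theta_j\|^2\le\|\theta_j\|_{\bar p}^2\le M^2nd^{-\gamma}$, where $\gamma=2s+1-2/\bar p>s$. Summing two geometric series, we obtain
$$\sum_{j<J}\min\{\sqrt d,\ 1+\|\tilde\theta_j\|^2\}\le C\big(\log n+n^{1-2\alpha}+n^{1/(1+2\gamma)}\big).$$
Both exponents are below $1/(1+2s)$. Theorem 1 with small $\eta$ therefore gives
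$$nE\|\hat f^*-\tilde f\|_2^2\le\sum_{j<J}\Omega(\tilde\theta_j)+o(D).$$

The error $z-g(\theta+z)$ of every fixed rule is 2-Lipschitz in $\theta$, and hence so is $\sqrt\Omega$. By (10), Step 1 and the triangle inequality,
$$nE\|\hat f^*-f\|_2^2\le\sum_{j<J}\Omega(\theta_j)+o(D).\tag{11}$$
In model (2), use the truncation of $\theta$ to $j<J$ in place of $\tilde\theta$. It is at least as close to $\theta$, so the same bound follows. Combining (8), (9) and (11) proves Theorem 3.

*Step 3: the exact constant.* Fix $K>1$ and any tuning $(\lambda_j,L_j)$ allowed in $R_T^*$. By (9), the levels with $d\notin[D/K,KD]$ contribute at most $CK^{-\delta/2}D+o(D)$ to (11). On the other levels, (7) gives $\|\theta_j\|_1\le K^{s+1/2}d$, and so
$$\Omega(\theta_j)\le R(\lambda_j,L_j;\theta_j)+C_Kd/\sqrt{\log d}.$$
This holds by definition if $\lambda_j\le\lambda_F$, and by Lemma 3 otherwise.

The error terms depend on neither $\theta$ nor the tuning. Taking the supremum over $\theta$ and then the infimum over tunings bounds $n$ times the maximum risk by
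$$nR_T^*+CK^{-\delta/2}D+o(D).$$
In view of (8), letting $n\to\infty$ and then $K\to\infty$ proves Theorem 2. $\square$

It remains to verify the counterexamples.

**Proof of Proposition 1.** (i) Let every $\theta_i$ equal $\sqrt\mu$, where $\mu=100\log d$. With probability $1-O(d^{-20})$, every $x_i^2$ exceeds $2a\log d$. On this event $\hat\theta_i^*=x_i$ for all $i\le d-\sqrt d$. The risk of $\hat\theta^*$ is thus at least $d-\sqrt d-o(1)$.

Now take $L=\sqrt d$ and define $\lambda$ by $\beta(a\lambda-ES_b)=L$, so that $\lambda\asymp L\mu$. By Chebyshev's inequality, $|S_b-ES_b|\le L/2$ with probability $1-O(\mu/L)$. On this event $|m_\lambda(S_b)-L|\le0.3L$, and (4) gives $F_\lambda(S_b)\ge cL/\mu$. Always $F_\lambda\ge-\lambda-4$. Hence $EF_\lambda(S_b)\ge cL/\mu-C\mu^2$, and $R(\lambda,L;\theta)\le d-cd/\log d$.

(ii) Suppose that the $\theta_i\sim N(0,\kappa_i^{-1}-1)$ are independent, with $0<\kappa_i\le1$. The posterior means are $(1-\kappa_i)x_i$. For arbitrary functions $H_i$ of the data, the estimator $((1-H_i)x_i)_i$ therefore has Bayes risk
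$$d-\sum_iE\,x_i^2H_i(2\kappa_i-H_i)\ \ge\ \sum_i(1-\kappa_i).\tag{12}$$
We call the subtracted sum the gain.

For a common value $\kappa$ and $\lambda>0$, the gain of one block has the sign of $2\kappa-A_L(\kappa\lambda)$. Here $A_L(t)$ is the mean of $h_1(u)$ under the density proportional to $h_1(u)u^{L/2}e^{-tu/2}$ on $(0,a)$. By monotonicity of likelihood ratios, $A_L(t)$ is strictly increasing in $t$ and strictly decreasing in $L$. By continuity we can choose $\kappa$ with
$$A_4(0)<2\kappa<\min\{A_3(0),A_4(2\kappa)\}.$$
The gain is then positive for $L=4$ and some small $\lambda_0$. It is nonpositive whenever $L\le4$ and $\lambda\ge(L-2)_+$.

Form $\theta$ by alternating four draws from this prior with four entries equal to $d^2$. By (4), $F_\lambda(S)\le\min(2L,L^2/S)$. The blocks containing a large entry thus contribute at most $o(1)$ to $\sum_bEF_\lambda(S_b)$, uniformly in the tuning. If $L\ge5$, these are all the blocks.

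For $L\le4$, the law of large numbers applies to the risks of the remaining blocks. It holds uniformly in $\lambda$, because their square roots are 2-Lipschitz in $\theta_b$ and at most 2 at the origin. With probability tending to one, therefore,
$$\inf_{\lambda\ge(L-2)_+}R(\lambda,L;\theta)\ge d-o(d),\qquad R(\lambda_0,4;\theta)\le(1-c)d.$$
The second bound also uses that $F_{\lambda_0}$ is bounded and vanishes for $S>a\lambda_0$.

(iii) In the rescaled notation, $\Theta=\{\sum_jd^{2s}\|\theta_j\|^2\le D^{2s+1}\}$. For $N>0$ put
$$\kappa_j=\min\{1,(d/N)^s\},\qquad P(N)=\sum_jd(1-\kappa_j),\qquad V(N)=\sum_jd^{2s+1}(\kappa_j^{-1}-1).$$
Let $N_0\asymp D$ solve $V(N_0)=D^{2s+1}$. With $N=N_0$, Pinsker's (1980) linear rule with factors $1-\kappa_j$ gives
$$nR^*\le\sum_jd(1-\kappa_j)^2+N_0^{-2s}V(N_0)=P(N_0)\le2N_0.$$

Now take $N=(1-\tau)N_0$, and use the Gaussian prior of (12) with parameter $\kappa_j$ on every level but one. The exceptional level has $\epsilon N/2<d\le\epsilon N$. There we write $\kappa=\kappa_j$ and set $\kappa_i^{-1}=(1+i/d)/(2\kappa)$, so that $\kappa\le\kappa_i\le2\kappa$. The constants $\epsilon$ and $\tau$ will be small, and $(\epsilon/2)^s\le\kappa\le\epsilon^s$.

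On the exceptional level, $x_i^2H_i(2\kappa_i-H_i)$ is at most $4\kappa^2x_i^2$, and is positive only if $0<H_i<4\kappa$. For a SCAD rule and $\kappa\le1/8$, this confines $S_b$ to an interval $(u,(1+7\kappa)u]$ determined by $\lambda$. The gain of $\hat\theta^*$ is thus at most $4\kappa^2E\sup_{u,L}Z(u,L)$, where
$$Z(u,L)=\sum_bS_b\,I\{u<S_b\le(1+7\kappa)u\}.$$

Up to a factor $1+O(d^{-1/2})$, the energy of a full block is $\sigma_b^2Q_b$, with $Q_b\sim\chi_L^2$ and the $\sigma_b^2$ equally spaced in $[1/(2\kappa),1/\kappa]$. For large $d$ and any number $Q$, at most $C\kappa d/L$ of the products $\sigma_b^2Q$ lie in the correspondingly enlarged interval. Integrating over the common law of the $Q_b$ gives $EZ(u,L)\le Cd$, with $C$ absolute. A short last block adds only $O(\sqrt d/\kappa)$.

Lemma 1 with $w_b=S_b$ and $r=4$, followed by summation of fourth moments over $L$, gives $E\sup_{u,L}|Z-EZ|\le Cd^{7/8}/\kappa$. For small $\epsilon$ and large $n$, the gain is therefore at most $C\kappa^2d\le\kappa d/2$. Applying (12) on the other levels, the Bayes risk of $\hat\theta^*$ on the levels $d\le N$ is at least $P(N)+c_\epsilon N$. Since $P$ is $2s$-Lipschitz, this exceeds $P(N_0)+cN_0$ for small $\tau$.

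Finally, under the prior, $\sum_jd^{2s}\|\theta_j\|^2$ has mean at most $V(N)\le(1-\tau)^sD^{2s+1}$ and variance $O(D^{4s+1})$. The prior mass outside $\Theta$ is thus $O(1/D)$. By (6) and the Cauchy–Schwarz inequality, it contributes $O(\sqrt D\log D)$ to this Bayes risk. Hence the rescaled maximum risk over $\Theta$ is at least $(1+c)nR^*$ for large $n$. $\square$
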